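# Unlimited Degradation of Single Neurons without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Höffgen, Simon and Van Horn proved that the least number of examples misclassified by a halfspace is NP-hard to approximate within any constant factor. Their proof imports its gap from the theory of probabilistically checkable proofs. We give a short, self-contained reduction from ordinary 3SAT, whose main tools are polynomial interpolation and Chebyshev's inequality. The theorem is obtained at full strength: the samples are sets of Boolean vectors, the target concept is a hyperplane, and monomials, 1-decision lists and homogeneous halfspaces are covered as well.

## 1 Introduction

A McCulloch-Pitts neuron with weights $w$ and threshold $\tau$ accepts the halfspace

$$\{x : w\cdot x\ge\tau\}.$$

If some neuron fits a labeled sample perfectly, linear programming finds one. Otherwise we might hope to come within a constant factor of the fewest possible mistakes. The main theorem of Höffgen, Simon and Van Horn [17, Section 4] rules this out, unless P = NP.

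Their proof is a short reduction from Hitting Set, followed by an appeal to the inapproximability of that problem [9]. Nearly all of the difficulty lies in the second step, which needs the PCP theorem, a multi-prover proof system with small error, and a reduction from such systems to covering.

We replace this entire chain by three elementary steps. Hitting Set is the problem of satisfying a monotone formula of depth two with few true variables. We first show that a neuron can express the same problem for depth *three*. The extra level leaves room for a formula that decodes an error-correcting code, and this produces a constant gap. A counting argument then makes the gap as large as we wish. There is no low-degree test, linearity test, sum-check, proof composition, expander or parallel repetition theorem. The only hardness result we assume is the NP-completeness of 3SAT.

Section 2 states the theorem and derives its consequences for learning. Sections 3, 4 and 5 carry out the three steps. Section 6 discusses earlier work, the origin of the ingredients, and open problems.

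## 2 Learning and Minimization

We use the following notions, all but the last taken from [17].

- A *sample* $S$ consists of disjoint finite sets of positive and negative examples. It is *Hyperplanes-legal* if some hyperplane contains all the positive examples and no negative one.
- $\mathrm{opt}_H(S)$ is the least number of mistakes made on $S$ by a hypothesis from the class $H$. MinDis($H$) is the corresponding minimization problem.
- $S$ is *$(H,H')$-indifferent* if $\mathrm{opt}_H(S)=\mathrm{opt}_{H'}(S)$.
- The *$H'$-degradation of $H$ is limited by $d$* if a polynomial-time learner, for every distribution and target concept, finds with probability at least $1-\delta$ a hypothesis in $H$ of error at most $d\cdot\mathrm{opt}(H')+\epsilon$. Here $\mathrm{opt}(H')$ is the best error in $H'$. The degradation is *unlimited* if no constant $d$ limits it.
- A *negative monomial* is a conjunction of negated Boolean variables.

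**Theorem 2.1** *For every integer $d\ge1$, a deterministic polynomial-time algorithm maps each 3CNF $\varphi$ to an integer $k$ and a Hyperplanes-legal sample $S$ of distinct Boolean vectors such that:*

1. *some negative monomial makes exactly $\mathrm{opt}_{\rm Halfspaces}(S)$ mistakes on $S$;*
2. *this optimum is at most $k$ if $\varphi$ is satisfiable, and exceeds $dk$ otherwise.*

The next statement contains all parts of Corollaries 4.10 and 4.11 of [17].

**Corollary 2.2** *Let each of $H,H'$ be one of the classes Monomials, 1-DL (1-decision lists), Boolean Halfspaces, Homogeneous Halfspaces and Halfspaces.*

1. *Unless P = NP, MinDis($H$) has no polynomial-time constant-factor approximation, even on Boolean, Hyperplanes-legal, $(H,H')$-indifferent samples.*
2. *Unless RP = NP, the $H'$-degradation of $H$ is unlimited, even when the target concepts are hyperplanes.*

**Proof.** On Boolean vectors, all five classes lie between the negative monomials and the halfspaces. Indeed, $\bigwedge_{i\in Z}\neg x_i$ is the homogeneous halfspace $-\sum_{i\in Z}x_i\ge0$. A monomial is a decision list that rejects at the first false literal. A decision list with tests $\ell_i$ (the last being "true") and outputs $c_i\in\{0,1\}$ is the halfspace $\sum_i(2c_i-1)2^{-i}\ell_i(x)\ge0$. So all five classes have the same optimum on the samples of Theorem 2.1, and (1) follows.

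For (2), take a learner whose degradation is limited by an integer $d$. Run it on the uniform distribution over $S$ with $\epsilon=1/(|S|+1)$ and $\delta=1/4$. Accept $\varphi$ if the resulting hypothesis makes at most $dk$ mistakes. An unsatisfiable $\varphi$ is never accepted. A satisfiable one is accepted with probability at least $3/4$, because $dk+\epsilon|S|<dk+1$. Thus 3SAT is in RP. □

## 3 Monotone Formulas and Halfspaces

- A *formula* over a nonempty set $A$ of variables is an AND of *clauses*. A clause is a nonempty OR of *terms*, and a term is an AND of unnegated variables. We regard terms as subsets of $A$.
- A set $R\subseteq A$ *satisfies* the formula if every clause has a term contained in $R$. In particular, $A$ itself does.
- $\mathrm{opt}(\Psi)$ is the least size of a set satisfying the formula $\Psi$.

By the distributive law, an OR of a constant number of formulas can be rewritten as a formula in polynomial time.

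**Lemma 3.1** *From a formula $\Psi$ one can compute in polynomial time a Hyperplanes-legal sample of distinct Boolean vectors on which both halfspaces and negative monomials have optimum $\mathrm{opt}(\Psi)$.*

**Proof.** Repeat terms so that every clause $c$ has the same number of them, $T_{c,1},\dots,T_{c,s}$. Give each clause its own $s\times s$ array of cells, with rows $\mathrm{Row}_{c,j}$ and columns $\mathrm{Col}_{c,j}$. Let $I$ be a set of $|A|$ new variables, occurring in no term. For $a\in A\cup I$ put

$$U_a=\{a\}\cup\bigcup_{(c,j):\ a\in T_{c,j}}\mathrm{Row}_{c,j}.$$

An example is a pair of sets of variables and cells, read as the concatenation of their incidence vectors.

- The positive examples are $(U_a,U_a)$ for $a\in A\cup I$.
- The negative examples are $(X,Y)$ and $(Y,X)$, where
$$X=(U_a\setminus\mathrm{Row}_{c,j})\cup\{i\},\qquad Y=\mathrm{Col}_{c,j},$$
for all $c$, $j$, $a\in T_{c,j}$ and $i\in I$.

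These examples are distinct. The linear equation "both halves contain equally many elements of $I$" holds for the positive ones and fails for the negative ones, so the sample is Hyperplanes-legal.

*From a satisfying set $R$ to a monomial.* Take the negative monomial that forbids, in both halves, the cells of every $\mathrm{Row}_{c,j}$ with $T_{c,j}\subseteq R$. Every array has a forbidden row, and this row meets every column. So all negative examples are rejected. The positive example $(U_a,U_a)$ is rejected only if $a\in R$. This gives at most $|R|$ mistakes.

*From a halfspace to a satisfying set.* Let $w\cdot x\ge\tau$ make $M$ mistakes. We find a satisfying set of size at most $M$. If $M\ge|A|$, take $A$. Otherwise, since each example involves at most one element of $I$, there is an $i\in I$ involved in no mistake. Let $R$ be the set of those $a\in A$ for which $(U_a,U_a)$ is misclassified.

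Suppose that $R$ fails a clause $c$, and choose $a_j\in T_{c,j}\setminus R$ for every $j$. Write $W(Z)=w\cdot(Z,Z)$. Adding the inequalities for the two negative examples given by $(c,j,a_j,i)$, and likewise for the positive examples given by $a_j$ and $i$, we get

$$W(U_{a_j})-W(\mathrm{Row}_{c,j})+W(U_i)+W(\mathrm{Col}_{c,j})\ <\ 2\tau\ \le\ W(U_{a_j})+W(U_i).$$

Thus $W(\mathrm{Col}_{c,j})<W(\mathrm{Row}_{c,j})$ for every $j$. This is impossible, because the columns and the rows of an array have the same total weight. Hence $R$ satisfies $\Psi$. □

If every term is a single variable, the lemma is a cost-preserving transformation from Hitting Set. It therefore also yields Theorem 4.3 of [17], with the refinements given in Corollaries 4.4, 4.5, 4.7 and 4.8 there.

## 4 Monotone Formulas and Decoding

We now consider formulas over $P\times\{0,1\}$, where $P$ is a set of *positions*.

- A string $\pi:P\to\{0,1\}$ is identified with the set $\{(p,\pi(p)):p\in P\}$.
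- A set $L\subseteq P\times\{0,1\}$ *doubles* $p$ if it contains both $(p,0)$ and $(p,1)$.

The aim is to encode $n$ bits so that claiming both values of even one bit is expensive.

**Lemma 4.1** *For $n\ge2$ one can construct, in time polynomial in $n$, a set $P$ and formulas $D_{i,b}$ over $P\times\{0,1\}$, for $1\le i\le n$ and $b\in\{0,1\}$, such that:*

1. *for every $x\in\{0,1\}^n$, some string $\pi$ satisfies all of $D_{1,x_1},\dots,D_{n,x_n}$;*
2. *a set that satisfies both $D_{i,0}$ and $D_{i,1}$, for some $i$, doubles at least $|P|/4$ positions.*

The proof needs one sampling estimate. Let $F$ be a finite field, $V=F^m$, and $\emptyset\ne Q\subseteq F$. A *segment* is a pair $e=(a,a')\in V^2$, with points $e(s)=a+sa'$ for $s\in Q$. Given a point $z\in V$, a *seed* $\omega=(y,y')\in V^2$ and $s\in Q$, let $e_{z,\omega,s}$ be the segment that has direction $a'=y+sy'$ and satisfies $e(s)=z$.

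**Lemma 4.2** *Let $B$ contain at most half of all segments. For independent uniform $z$ and $\omega$, the probability that $e_{z,\omega,s}\in B$ for all $s\in Q$ is at most $2/|Q|$.*

**Proof.** Let $\chi$ be the indicator of $B$ and $\mu\le1/2$ its mean. For a uniform segment $e$, put $g_s(z)=\Pr[e\in B\mid e(s)=z]$. The points $e(s)$ are uniform and pairwise independent. So the variables $\xi_s=g_s(e(s))-\mu$ are orthogonal, and $\mathbb E[(\chi-\mu)\xi_s]=\mathbb E[\xi_s^2]=\operatorname{Var}g_s$. Expanding $\mathbb E[(\chi-\mu-\sum_s\xi_s)^2]\ge0$ gives

$$\sum_s\operatorname{Var}g_s\le\operatorname{Var}\chi\le\tfrac14.$$

Let $N$ be the average of $\chi(e_{z,\omega,s})$ over $s\in Q$. For fixed $z$, these indicators are pairwise independent with means $g_s(z)$. Hence $\mathbb EN=\mu$ and, by convexity of the variance,

$$\operatorname{Var}N=\mathbb E\operatorname{Var}(N\mid z)+\operatorname{Var}\Big(\frac1{|Q|}\sum_sg_s\Big)\le\frac1{4|Q|}+\frac1{|Q|}\sum_s\operatorname{Var}g_s\le\frac1{2|Q|}.$$

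Chebyshev's inequality gives $\Pr[N=1]\le2/|Q|$. □

**Proof of Lemma 4.1.** We extend $x$ to a polynomial and record all parities of its values on each segment. A bit of $x$ is a weighted sum of values of the polynomial along a line. We cut this sum into blocks, and express "the sum is $b$" as "every list of block sums with a different total has a wrong entry."

*Parameters.* Let $h\ge4$ be the least power of two with $h^4\ge\log_2n$, and let $m=\lceil\log_hn\rceil\le h^4$. Let $F$ be the field with $q=h^6$ elements. Since $2^{h^4}=O(n^{16})$, both

$$|V|=q^m\le(hn)^6\qquad\text{and}\qquad q^{h^3}\le2^{3h^4}\tag{1}$$

are polynomial in $n$. Fix $Q\subseteq F$ of size $4h$. Fix disjoint *blocks* $K_1,\dots,K_{2m}\subseteq F\setminus\{0\}$ of size $h$, which is possible because $2mh<q$. Fix distinct points $u_1,\dots,u_n$ in the grid $K_1^m$.

For each set $J$ of $m$ block indices, Lagrange interpolation provides nonzero coefficients $c^J_t$ such that

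$$g(0)=\sum_{j\in J}\sum_{t\in K_j}c^J_t\,g(t)\tag{2}$$

for every univariate polynomial $g$ over $F$ of degree less than $mh$.

*Construction.* A position is a pair $(e,\lambda)$, where $e$ is a segment and $\lambda:F^Q\to\mathbb F_2$ is an $\mathbb F_2$-linear map. For a word $\gamma\in F^Q$ and a value $\beta\in F$, define

$$\mathrm{Word}(e,\gamma)=\bigwedge_\lambda\big((e,\lambda),\lambda(\gamma)\big),\qquad
\mathrm{Val}_\omega(z,\beta)=\bigwedge_{s\in Q}\ \bigvee_{\gamma:\ \gamma_s=\beta}\mathrm{Word}(e_{z,\omega,s},\gamma).$$

The formula $D_{i,b}$ has one clause for each direction $v\in V$, seed $\omega$, set $J$ of $m$ block indices, and list $\sigma\in F^J$ with $\sum_j\sigma_j\ne b$. This clause is

$$\bigvee_{j\in J}\ \ \bigvee_{\substack{(\beta_t)\in F^{K_j}\\ \sum_tc^J_t\beta_t\ne\sigma_j}}\ \ \bigwedge_{t\in K_j}\mathrm{Val}_\omega(u_i+tv,\beta_t),\tag{3}$$

multiplied out into an OR of terms.

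There are $|V|^2q^{4h}$ positions, and $D_{i,b}$ has at most $|V|^3\,4^mq^m\le|V|^5$ clauses. A term of (3) is specified by $j$ and one word for each of $h|Q|$ segments, so a clause has at most $mq^{h|Q|^2}=mq^{16h^3}$ terms. By (1), everything can be listed in polynomial time.

*Property 1.* By interpolation on the grid, there is a polynomial $f$ on $V$, of degree less than $h$ in each variable, with $f(u_i)=x_i$ for all $i$. Write $f[e]=(f(e(s)))_{s\in Q}$ and set $\pi(e,\lambda)=\lambda(f[e])$. Then $\pi$ satisfies every $\mathrm{Word}(e,f[e])$, and hence every $\mathrm{Val}_\omega(z,f(z))$.

Consider a clause (3) of $D_{i,x_i}$, and take $\beta_t=f(u_i+tv)$. By (2), the block sums $\sum_{t\in K_j}c^J_t\beta_t$ add up to $x_i$. The $\sigma_j$ do not. So some block sum differs from its $\sigma_j$, and the clause is satisfied.

*Property 2.* Fix $i$, and let $L$ double fewer than $|P|/4$ positions. Call a segment $e$ *ambiguous* if $L$ satisfies $\mathrm{Word}(e,\gamma)$ for two different words $\gamma$. Two different words are separated by half of all $\lambda$, so in this case $L$ doubles half of the positions $(e,\lambda)$. Hence fewer than half of the segments are ambiguous.

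Choose $v$ and $\omega$ uniformly and independently. Call $t\in F\setminus\{0\}$ *bad* if $L$ satisfies $\mathrm{Val}_\omega(z,\beta)$ for two different values $\beta$, where $z=u_i+tv$. If $t$ is bad, then all the segments $e_{z,\omega,s}$ are ambiguous. As $z$ is uniform and independent of $\omega$, Lemma 4.2 shows that $t$ is bad with probability at most $1/(2h)$. Each of the $2m$ blocks is therefore free of bad elements with probability at least $1/2$. So we can fix $v$, $\omega$ and a set $J$ indexing $m$ such blocks.

For $t$ in these blocks, let $\beta^*_t$ be the unique value for which $L$ satisfies $\mathrm{Val}_\omega(u_i+tv,\beta^*_t)$, or $0$ if there is none. Put $\sigma_j=\sum_{t\in K_j}c^J_t\beta^*_t$. Then $L$ fails (3): the only tuple that could satisfy the inner AND is $(\beta^*_t)$, and that tuple is excluded. At least one $b\in\{0,1\}$ differs from $\sum_j\sigma_j$, and for this $b$ the failed clause belongs to $D_{i,b}$. □

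We never had to show that $L$ resembles the encoding of a polynomial. This is why the code needs no test.

## 5 Products and Unlimited Degradation

**Lemma 5.1** *For every integer $d\ge1$, one can map a 3CNF $\varphi$ in polynomial time to a formula $\Psi$ and an integer $k$ such that $\mathrm{opt}(\Psi)\le k$ if $\varphi$ is satisfiable, and $\mathrm{opt}(\Psi)>dk$ otherwise.*

**Proof.** We may assume that $\varphi$ has $n\ge2$ variables. Replace each literal $x_i$ by $D_{i,1}$ and each literal $\neg x_i$ by $D_{i,0}$. Distributing the ORs of three formulas gives a formula $G$. If $\varphi$ is satisfiable, then some string $\pi$ satisfies $G$. If it is not, then every set satisfying $G$ satisfies both $D_{i,0}$ and $D_{i,1}$ for some $i$, and so doubles at least a quarter of $P$.

Put $r=4d+1$ and $k=|P|^r$. The variables of $\Psi$ are the pairs $(p,\alpha)\in P^r\times\{0,1\}^r$. Let $G_{j,p,\alpha}$ be the copy of $G$ in coordinate $j$ through $(p,\alpha)$. That is, each variable $(p',b)$ of $G$ is renamed to the pair obtained from $(p,\alpha)$ by setting $p_j=p'$ and $\alpha_j=b$. Define

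$$\Psi=\bigwedge_{j=1}^r\ \bigwedge_{p\in P^r}\ \bigvee_{\alpha\in\{0,1\}^r}G_{j,p,\alpha}.$$

Since $r$ is constant, this can be rewritten as a formula in polynomial time.

If a string $\pi$ satisfies $G$, then the $k$ variables $(p,(\pi(p_1),\dots,\pi(p_r)))$ satisfy $\Psi$.

Now let $\varphi$ be unsatisfiable and let $R$ satisfy $\Psi$. Write $R_p=\{\alpha:(p,\alpha)\in R\}$. Let $\Delta_p$ be the set of all $j$ such that two vectors of $R_p$ differ in coordinate $j$ alone. On each line of $P^r$ parallel to the $j$-th axis, $R$ satisfies a copy of $G$, so at least a quarter of the points $p$ of that line have $j\in\Delta_p$. Moreover $|R_p|\ge|\Delta_p|$, because the span of $R_p$ over $\mathbb F_2$ contains the $j$-th unit vector for every $j\in\Delta_p$. Therefore

$$|R|=\sum_p|R_p|\ \ge\ \sum_p|\Delta_p|\ \ge\ \frac{rk}4\ >\ dk.\qquad\square$$

**Proof of Theorem 2.1.** Apply Lemma 3.1 to the formula of Lemma 5.1. □

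## 6 Conclusions and Open Problems

The unlimited degradation of a single neuron can be derived from NP-completeness in a few pages. The simplification concerns the proof as a whole. Lemma 3.1 is about as long as the reduction in [17], while Sections 4 and 5 take the place of all the PCP theory behind that reduction. The separate results of [17] on binary weights and heuristical learning are not treated here.

The other proofs known to us also rest on probabilistically checkable proofs. These include the proofs of Arora, Babai, Stern and Sweedyk [5] and of Amaldi and Kann [3], and, for monomials, the route through the Set Cover reduction of Kearns and Li [18]. The recent simple proof of the PCP theorem by Amireddy et al. [4] shortens such routes. It still relies on the analysis of a low-degree test, however, and its gap must afterwards be amplified and transferred to halfspaces.

Most of our ingredients have a history.

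- The comparison of rows with columns in Lemma 3.1 extends the double counting in Theorem 4.3 of [17]. The deduction of Corollary 2.2 also follows that paper.
- Minimum satisfying sets of monotone formulas were studied in [1, 14]. The depth-three case is the Red-Blue Set Cover problem [11]. The statement of Lemma 5.1 is known, and Dinur and Safra [13] obtain much larger factors by PCP methods.
- Low-degree extension [6], decoding along a random line [8], concatenation with the Hadamard code, bundling of symbols by a sampler [2], and pairwise independent sampling [12] are standard. Several of them also occur inside PCP constructions.
- Clause (3) adapts the folklore depth-three circuit for parity. Guruswami and Ren [15] likewise use one clause for each wrong guess, in a reduction for parameterized Set Cover.

Closest in spirit are other reductions that create a gap without the PCP theorem. Lin [19] and Lin, Ren, Sun and Wang [20] do so for parameterized Clique, using codes that are both locally testable and locally decodable. Bhattiprolu, Guruswami and Ren [10] do so for coding problems. Barto and Kozik [7], and Guruswami, Ren and Sandeep [16], use direct products to force some list of labels to be long, whereas Lemma 5.1 forces the lists $R_p$ to be long on average. We have not seen elsewhere the depth-three decoder of Lemma 4.1, its amplification in Lemma 5.1, or the exact simulation of depth three by a neuron.

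Our reduction runs in polynomial time for each fixed $d$, but its exponent is large and grows exponentially with $d$. It does not recover the almost polynomial factors proved in [5] under a stronger assumption, and it would be interesting to reach them by equally simple means. We also leave open whether the depth can be lowered to two, which would give an elementary proof of the inapproximability of Hitting Set itself.
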